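# Directed Chain Generators: Universality with Exact Marginals and the Sharp Rate of Decorrelation

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic time series should reproduce the temporal structure of real data while depending little on the records used to produce them. For generators built from directed chain stochastic differential equations (DC-SDEs), Min, Hu and Ichiba (2023) state two guarantees: the marginals of Markovian SDEs can be matched, and the dependence on the data after $n$ steps along the chain is at most $C^n/\sqrt{n!}$. We strengthen both. First, we determine all path laws that DC-SDEs can approximate while keeping the marginals of a given regular diffusion exactly. The only obstruction is a monotonicity condition in dimension one, and it disappears for a deterministic start. Second, for smooth coefficients with bounded elliptic noise, we improve the decay rate to $C^n/n!$ and extend it to total variation on finite time grids. We show that this rate is optimal, and that it fails for coefficients that are only Lipschitz.

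## 1 INTRODUCTION

The distribution of a time series at each separate time says little about its dynamics. A periodic signal and a random walk can have identical marginals, and a forecaster trained on one is useless for the other. A theory of time series generators should therefore describe the laws of whole paths. If the generator takes real records as input, the theory should also say how quickly those records are forgotten.

Min, Hu and Ichiba (2023), hereafter MHI, introduced directed chain GANs. Their generator is an SDE whose coefficients read a neighborhood process with the same law as the output. Their flexibility theorem (Theorem 2.1 there) concerns the one-time marginals of Markovian SDEs. Their decay theorem (Theorem 2.2 there) bounds the influence of the data after repeated application of the generator. In this paper we find the full approximation power of these generators and their sharp rate of forgetting.

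**Contribution.** We characterize the path laws that DC-SDEs can approximate with exact marginals (Theorem 2.1). The target need not be Markovian or a semimartingale. The main new case is dimension one, where every target with a deterministic start is attainable, although Markovian SDEs cannot come close to some of them (Example 2.1).

We then square the decay rate, from $C^n/\sqrt{n!}$ to $C^n/n!$, when the diffusion coefficient is bounded (Theorem 2.2). The neighbor may enter the diffusion coefficient, and the bound also holds in total variation. Three examples show that the rate is optimal, that Lipschitz regularity is not enough, and that total variation cannot be taken over whole paths (Proposition 2.1).

**Related Literature.** DC-SDEs originate in Detering, Fouque and Ichiba (2020). Ichiba and Min (2022) allowed the neighbor to enter the diffusion coefficient. Matching marginals by non-Markovian dynamics reverses the mimicking theorems of Gyöngy (1986) and Brunick and Shreve (2013); see Lacker, Shkolnikov and Zhang (2020). Those results do not aim at a prescribed path law.

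In higher dimensions, trajectories have room to avoid each other. Our result there is close in spirit to Shnirelman's (1994) approximation of the generalized flows of Brenier (1989), and we claim no novelty for that phenomenon. On the line, crossings are unavoidable, and the neighbor is what resolves them. We borrow two tools: the drift correction that preserves a density when the noise is changed (Ma, Chen and Fox, 2015; Song et al., 2021), and Moser's (1965) transport between densities.

Decay of dependence with graph distance is usually proved by coupling and Gronwall's inequality; see Lacker, Ramanan and Wu (2019), Oliveira, Reis and Stolerman (2019), and Błaszczyszyn, Yogeshwaran and Yukich (2026). With constant noise, a pathwise argument already gives $C^n/n!$ for Lipschitz tests. With interaction in the noise, coupling gives only the square root, as in MHI. We work instead with the semigroup, following the finite speed of propagation method of Lieb and Robinson (1972). Dimension-free smoothing estimates by Bernstein's method appear in that setting in Dragoni, Kontis and Zegarliński (2010) and Kontis, Ottobre and Zegarliński (2013). Our additional ingredient is a commutator bound that lets a second-order interaction be iterated without losing derivatives.

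## 2 DIRECTED CHAIN SDEs AND MAIN RESULTS

Path space carries the uniform norm. We write $d_{\rm BL}$ for the bounded Lipschitz distance between laws, which metrizes weak convergence.

### 2.1 Flexibility

**Definition 2.1 (DC-SDEs).** Let $V_0\in\mathbb R^N$ and $V_1\in\mathbb R^{N\times d}$ be functions of $(t,x,y)$ that are Lipschitz and of linear growth in $(x,y)$, uniformly in $t\in[0,T]$. A square-integrable pair $(X,\tilde X)$ solves the DC-SDE if
$$
X_t=\xi+\int_0^tV_0(s,X_s,\tilde X_s)\,ds+\int_0^tV_1(s,X_s,\tilde X_s)\,dB_s,\qquad \mathrm{Law}(X)=\mathrm{Law}(\tilde X),\tag{1}
$$
where $\xi$, $\tilde X$ and the Brownian motion $B$ are independent. We call the equation *non-degenerate* if $V_1V_1^\top$ depends on $y$.

**Assumption 2.1.** The process $Z$ solves $dZ_t=\mu(t,Z_t)dt+\sigma(t,Z_t)dB_t$ with $Z_0\in L^2$. The coefficients are smooth, and Lipschitz in space uniformly in time. For $t>0$, $Z_t$ has a density $\rho_t$, and $\rho$ is smooth and positive on $(0,T]\times\mathbb R^N$.

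The density condition holds for every initial law when $\sigma\sigma^\top$ is uniformly elliptic.

**Definition 2.2.** A continuous real process $Y$ is *monotone* if $\mathbb E[f(Y)\mid Y_0]$ is a nondecreasing function of $Y_0$ for every bounded continuous $f$ that is nondecreasing for the pointwise order of paths.

This restricts only the dependence on the initial value. It holds automatically when $Y_0$ is deterministic.

**Theorem 2.1.** *Suppose Assumption 2.1 holds. Let $Y$ be any continuous process with $\mathrm{Law}(Y_t)=\mathrm{Law}(Z_t)$ for all $t\in[0,T]$. The following are equivalent.*

*(a) For every $\epsilon>0$ there is a non-degenerate DC-SDE with smooth coefficients whose solution satisfies*
$$
\mathrm{Law}(X_t)=\mathrm{Law}(Y_t)\ \text{ for all }t\in[0,T],\qquad d_{\rm BL}(\mathrm{Law}(X),\mathrm{Law}(Y))<\epsilon .
$$

*(b) Either $N\ge2$, or $N=1$ and $Y$ is monotone.*

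Taking $Y=Z$ and discarding the statement about paths gives the conclusion of the flexibility theorem of MHI. If exact marginals are not required, Assumption 2.1 can be removed.

**Corollary 2.1.** *In every dimension, the law of every continuous process with a deterministic start is a weak limit of laws of DC-SDEs.*

Both results are proved in Appendix B.1.

**Example 2.1.** For independent standard Gaussians $G_1,G_2$, let
$$Y_t=\sqrt t\,\big(G_1\cos(2\pi t/T)+G_2\sin(2\pi t/T)\big).$$
This process has Brownian marginals, so Theorem 2.1 applies. Since $Y_T=-\sqrt2\,Y_{T/2}$, the covariance of $\tanh Y_{T/2}$ and $\tanh Y_T$ is negative. For a scalar Markovian SDE with Lipschitz coefficients, $\mathbb E[\tanh X_T\mid X_{T/2}]$ is nondecreasing in $X_{T/2}$, so this covariance is nonnegative. Such SDEs therefore cannot approximate $Y$.

**Remark 2.1.** The formal statement in MHI assumes only Lipschitz coefficients. Its proof matches $\mu$ and $\sigma\sigma^\top$ with the averages of $V_0$ and $V_1V_1^\top$ over the neighbor's *initial* law, which is not sufficient. For Brownian motion started at $0$, the choice $V_0=0$, $V_1^2=1+\sin^2y$ meets those conditions but gives $\mathbb EX_t^2>t$. We do not use that argument. Lemma B.1 replaces it.

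### 2.2 Dependence Decay

Given a continuous input path $w$, set $X^{0,w}=w$ and solve successively
$$
dX^{k,w}_t=V_0(t,X^{k,w}_t,X^{k-1,w}_t)\,dt+V_1(t,X^{k,w}_t,X^{k-1,w}_t)\,dB^k_t,\qquad X^{k,w}_0=\xi^k .\tag{2}
$$
The initial values $\xi^k\in L^2$ and the Brownian motions are independent of each other and of the input. The output $X^{n,w}$ is the process $X_q$ of MHI, with $q=n+1$.

**Assumption 2.2.** The coefficients are continuous and $C^3$ in $(x,y)$. Their derivatives in $(x,y)$ of orders one to three are bounded by $K$, and $K^{-1}I\le V_1V_1^\top\le KI$.

MHI assume ellipticity and at least $N+2$ bounded derivatives. We need three derivatives in every dimension, but we require $V_1$ to be bounded. The drift may grow linearly.

**Theorem 2.2.** *Under Assumption 2.2 there is $C=C(N,d,K,T)$ such that the following hold for all $n\ge2$ and all continuous inputs $w,w'$.*

*(a) For every Lipschitz $\varphi:\mathbb R^N\to\mathbb R$,*
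$$
\sup_{t\le T}\big|\mathbb E\varphi(X^{n,w}_t)-\mathbb E\varphi(X^{n,w'}_t)\big|\le\frac{C^n}{n!}\,\mathrm{Lip}(\varphi)\int_0^T|w_s-w'_s|\,ds .
$$

*(b) For every grid $0<t_1<\dots<t_J\le T$,*
$$
\big\|\mathrm{Law}\big((X^{n,w}_{t_j})_{j\le J}\big)-\mathrm{Law}\big((X^{n,w'}_{t_j})_{j\le J}\big)\big\|_{\rm TV}\le\frac{C^n}{n!}\Big(1+\frac Jn\Big)^{2n}\int_0^T|w_s-w'_s|\,ds .
$$

The proof is in Appendix B.2. Applying (a) to random data $X^0$ and an independent copy gives
$$
\mathbb E\Big[\sup_{t\le T}\big|\mathbb E[\varphi(X^n_t)\mid X^0]-\mathbb E\varphi(X^n_t)\big|^2\Big]\le\frac{C^{2n}}{(n!)^2}\cdot2T\,\mathrm{Lip}(\varphi)^2\,\mathbb E\int_0^T|X^0_s|^2ds .\tag{3}
$$
MHI bound the same quantity by $c^n/n!$. The constant in (b) does not depend on the spacing of the grid. For a suitable $C'$, the factor in front of the integral is at most $2^{-n}$ once $n\ge C'J^{2/3}$.

**Proposition 2.1.** *Let $N=d=1$. There is $c=c(T)>0$ with the following properties.*

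*(a) There is a DC-SDE satisfying Assumption 2.2 such that, for data drawn from its own law and $\varphi=\tanh$, the left side of (3) is at least $c^{2n}/(n!)^2$ for all $n\ge1$.*

*(b) For each $n$ there is a $1$-Lipschitz $V_1$ with $\frac12\le V_1^2\le\frac32$ such that, with $V_0=0$, the left side of Theorem 2.2(a) is at least $c^n/\sqrt{n!}$ for some $1$-Lipschitz $\varphi$ and two inputs bounded by $2$.*

*(c) For $V_0=0$ and $V_1=2+\tanh y$, distinct inputs give mutually singular laws of the whole path $X^{n,w}$, for every $n$.*

The proof is in Appendix B.3.

## 3 PROPOSED METHOD

This section explains the ideas behind the proofs.

### 3.1 Generator

We approximate the target by finitely many curves $\gamma^{i,u}$. The index $i$ records the starting cell, and $u$ is an independent random label. When two scalar curves cross, a particle cannot recover its label from its own position. The chain supplies the missing information.

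**Broadcasting Phase.** Nodes that start in a region of small probability become *leaders*. They stay still, and their positions encode labels. Almost every other node is a *follower*, which copies the label of the nearest leader upstream.

**Tracking Phase.** If a follower and its neighbor lie on different curves, their two positions identify the label, because generic curves in $\mathbb R^{2N}$ do not collide. If they lie on the same curve, the follower tracks its neighbor.

**Correcting Phase.** The class of DC-SDEs is preserved by time-dependent changes of coordinates. A change that moves typical points only slightly makes all marginals exact.

### 3.2 Decorrelation

Replacing the first node of (2) by a deterministic path changes the generator by a second-order operator in the second node. Duhamel's formula then supplies one time integral and costs two derivatives in that node. The same step yields two derivatives in the first node, because these fall on the coefficients. We show that the semigroup preserves regularity in a single node, uniformly in the length of the chain. The step can therefore be iterated, and the nested time integrals produce $1/n!$.

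## 4 Conclusion

With regular marginals kept exact, DC-SDEs approximate every path law that the scalar comparison principle does not exclude. Under smoothness and bounded elliptic noise, they forget their input at the optimal rate $C^n/n!$.

The two theorems concern different coefficients. The generators built for Theorem 2.1 are not elliptic, and we do not bound their Lipschitz constants in terms of $\epsilon$. We also leave open the sharp decay rate for unbounded $V_1$ and the least smoothness needed in Theorem 2.2.

## References

- Błaszczyszyn, B., Yogeshwaran, D., and Yukich, J. E. Limit theory for Lipschitz-localized statistics in random geometric models. arXiv:2605.28430, 2026.
- Brenier, Y. The least action principle and the related concept of generalized flows for incompressible perfect fluids. *J. Amer. Math. Soc.* 2, 1989.
- Brunick, G. and Shreve, S. Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.* 23, 2013.
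- Detering, N., Fouque, J.-P., and Ichiba, T. Directed chain stochastic differential equations. *Stochastic Process. Appl.* 130, 2020.
- Dragoni, F., Kontis, V., and Zegarliński, B. Ergodicity of Markov semigroups with Hörmander type generators in infinite dimensions. arXiv:1012.0257, 2010.
- Gyöngy, I. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71, 1986.
- Ichiba, T. and Min, M. Smoothness of directed chain stochastic differential equations. arXiv:2202.09354, 2022.
- Kamae, T., Krengel, U., and O'Brien, G. L. Stochastic inequalities on partially ordered spaces. *Ann. Probab.* 5, 1977.
- Kontis, V., Ottobre, M., and Zegarliński, B. Markov semigroups with hypocoercive-type generator in infinite dimensions: ergodicity and smoothing. arXiv:1306.6452, 2013.
- Lacker, D., Ramanan, K., and Wu, R. Local weak convergence for sparse networks of interacting processes. arXiv:1904.02585, 2019.
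- Lacker, D., Shkolnikov, M., and Zhang, J. Inverting the Markovian projection, with an application to local stochastic volatility models. *Ann. Probab.* 48, 2020.
- Lieb, E. H. and Robinson, D. W. The finite group velocity of quantum spin systems. *Comm. Math. Phys.* 28, 1972.
- Ma, Y.-A., Chen, T., and Fox, E. A complete recipe for stochastic gradient MCMC. *NeurIPS*, 2015.
- Min, M., Hu, R., and Ichiba, T. Directed chain generative adversarial networks. *ICML*, 2023. arXiv:2304.13131.
- Moser, J. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 1965.
- Oliveira, R. I., Reis, G. H., and Stolerman, L. M. Interacting diffusions on sparse graphs: hydrodynamics from local weak limits. arXiv:1812.11924, 2019.
- Shnirelman, A. I. Generalized fluid flows, their approximation and applications. *Geom. Funct. Anal.* 4, 1994.
- Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
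- Trevisan, D. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.* 21, 2016.

## A Preliminaries on Directed Chain SDEs

**The stationary chain.** Equation (1) has a solution that is unique in law (Ichiba and Min, 2022, Proposition 2.1). It can be realized by solving (2) for all $k\in\mathbb Z$ with i.i.d. $(\xi^k,B^k)$. Picard iteration makes $X^k$ a fixed function of $(\xi^j,B^j)_{j\le k}$, so each pair $(X^k,X^{k-1})$ solves (1).

**Stability.** Suppose two coefficient pairs have common Lipschitz and growth bounds and differ only on a time set of measure $\theta$. Drive both stationary chains by the same noise and initial values. By stationarity, $\Delta(t)=\mathbb E\sup_{s\le t}|X^k_s-\bar X^k_s|^2$ satisfies $\Delta(t)\le C\theta+C\int_0^t\Delta(s)ds$. Hence $\Delta(T)\le C\theta$.

**Superposition** (Trevisan, 2016, Theorem 2.5). Let $(\nu_t)$ be a weakly continuous probability solution of a Fokker–Planck equation whose drift and diffusion matrix are integrable against $\nu_t(dx)dt$. Then $(\nu_t)$ is the marginal flow of a solution of the corresponding martingale problem. For a Lipschitz SDE, it is therefore the marginal flow of the unique solution.

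**Strassen's theorem** (Kamae, Krengel and O'Brien, 1977, Theorem 1, with gluing). Let $P_1,\dots,P_m$ be laws on $C([0,T],\mathbb R)$. Suppose $\int f\,dP_i$ is nondecreasing in $i$ for every bounded continuous nondecreasing $f$. Then these laws have a coupling with ordered paths. Continuous tests suffice because the distance to a closed increasing set of paths is a nonincreasing function.

## B Additional Theorems and Proofs

### B.1 Proof of Theorem 2.1

We begin with four lemmas. Assumption 2.1 is in force, $0<\tau<T$, and $\mathbb B_R$ is the open ball of radius $R$ about the origin. When $N=1$, $F_t$ is the distribution function of $Z_t$.

**Lemma B.1 (Preserving marginals).** *Let $S(t,x,y)$ be a smooth matrix field, independent of $y$ for large $|y|$. Let $\Theta_t(x)$ be a smooth divergence-free vector field. Suppose $S=\sigma$ and $\Theta=0$ for $(t,x)$ outside a compact subset of $(0,T]\times\mathbb R^N$. Put*
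$$
b=\mu+\rho^{-1}\Big[\tfrac12\operatorname{div}_x\big((SS^\top-\sigma\sigma^\top)\rho\big)+\Theta\Big].
$$
*For every continuous neighbor path, the SDE with coefficients $(b,S)$ and initial law $\mathrm{Law}(Z_0)$ has the marginals of $Z$. In the stationary chain, the variables $(X^k_t)_{k\in\mathbb Z}$ are i.i.d. for each $t$.*

*Proof.* The coefficients are smooth and Lipschitz. For each $y$,
$$
-\operatorname{div}(b\rho)+\tfrac12\nabla^2:(SS^\top\rho)=-\operatorname{div}(\mu\rho)+\tfrac12\nabla^2:(\sigma\sigma^\top\rho)=\partial_t\rho .
$$
Superposition gives the first claim. Consequently the conditional law of $X^k_t$, given all upstream paths, is $\mathrm{Law}(Z_t)$. This gives the second. ∎

Let $v=\mu-\operatorname{div}(\sigma\sigma^\top\rho)/(2\rho)$, so that $\partial_t\rho+\operatorname{div}(\rho v)=0$.

**Lemma B.2 (An invariant ball).** *For every $R$ there are smoothly moving open balls $D_t\supset\overline{\mathbb B}_R$ and a smooth, compactly supported, divergence-free field $\Theta_t$, for $t\in[\tau/2,T]$, such that the flow of $v+\Theta/\rho$ carries $\partial D_s$ onto $\partial D_t$.*

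*Proof.* Let $N=1$. Itô's formula for smooth functions with compactly supported derivative gives $\partial_tF_t=-\rho v$, so quantiles move with velocity $v$. Take $\Theta=0$ and $D_t=(F_t^{-1}(\alpha),F_t^{-1}(1-\alpha))$ with $\alpha$ small.

Let $N\ge2$. Take $D_t=\mathbb B_{r(t)}$ with $\rho_t(D_t)$ equal to a constant close to one. The radius is smooth by the implicit function theorem. Since the mass is constant, the function
$$h_t(\omega)=r^{N-1}\rho_t(r\omega)\big(\dot r-v_t(r\omega)\cdot\omega\big)$$
has mean zero on the unit sphere $\mathbb S$. Let $\psi_t$ be the mean-zero solution of $\Delta_{\mathbb S}\psi_t=h_t$. Choose $\zeta\in C_c^\infty(0,\infty)$ equal to one on the range of $r$, and set
$$
\Theta_t(s\omega)=s^{1-N}\big(\zeta(s)h_t(\omega)\,\omega-s\zeta'(s)\nabla_{\mathbb S}\psi_t(\omega)\big).
$$
Its divergence is $s^{1-N}\zeta'(h_t-\Delta_{\mathbb S}\psi_t)=0$. The normal component of $v+\Theta/\rho$ on $\partial D_t$ is $\dot r$. ∎

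**Lemma B.3 (Correcting marginals).** *Given $\epsilon\in(0,1)$ and $R_0$, there is $\delta>0$ with the following property. Let $p$ be a smooth positive family of probability densities on $[\tau,T]\times\mathbb R^N$ that equals $\rho$ outside some compact set and satisfies $\sup_td_{\rm BL}(p_t,\rho_t)\le\delta$. Then there is a smooth family of diffeomorphisms $H_t$ pushing $p_t$ to $\rho_t$, with $|H_t(x)-x|\le3\epsilon$ for $|x|\le R_0$. These maps equal the identity outside a common compact set, and $H_t$ is the identity whenever $p_t=\rho_t$.*

It is essential that $\delta$ does not depend on the compact set.

*Proof.* We suppress $t$, on which all constructions depend smoothly. Fix a smooth probability density $\kappa$ supported in $\mathbb B_\epsilon$. For a smooth positive density $f$, the family $f^s(x)=\int f(x-sz)\kappa(z)dz$, $s\in[0,1]$, solves the continuity equation with velocity
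$$\frac1{f^s(x)}\int zf(x-sz)\kappa(z)\,dz.$$
This velocity is smooth and bounded by $\epsilon$. Its time-one map $\Psi_f$ pushes $f$ to $f*\kappa$ and moves points by at most $\epsilon$. Moreover, $\Psi_p=\Psi_\rho$ outside a compact set.

Put $g=(p-\rho)*\kappa$ and $g_j=\int g\,dx_{j+1}\cdots dx_N$, so that $g_0=0$ and $g_N=g$. For a fixed probability density $\vartheta\in C_c^\infty(\mathbb R)$, define
$$
W_j(x)=\prod_{l>j}\vartheta(x_l)\int_{-\infty}^{x_j}\big[g_j(x_1,\dots,x_{j-1},s)-g_{j-1}(x_1,\dots,x_{j-1})\vartheta(s)\big]ds .
$$
The field $W$ has compact support, and $\operatorname{div}W=g$ by telescoping. Each value $g(x)$ or $W_j(x)$ is the integral against $p-\rho$ of a function whose bounded Lipschitz norm is controlled by $\kappa$ and $\vartheta$ alone. Hence $|g|+|W|\le C_{\kappa,\vartheta}\,\delta$.

The densities $q^s=(1-s)\,p*\kappa+s\,\rho*\kappa$ are transported by the compactly supported velocity $W/q^s$. Let $M$ be its time-one map. Since $\rho*\kappa$ has a positive minimum on $[\tau,T]\times\overline{\mathbb B}_{R_0+2}$, the velocity there is less than $\epsilon$ for small $\delta$. The map $H=\Psi_\rho^{-1}\circ M\circ\Psi_p$ has all the stated properties. ∎

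For a scalar process $Y'$ on $[\tau,T]$, consider the following property.

> **(O)** For all disjoint compact intervals $Q_1<\dots<Q_m$ of positive length, the conditional laws of $Y'$ given $Y'_\tau\in Q_i$ have a coupling with ordered paths.

**Lemma B.4 (Relaying a label).** *Let $Y'$ be a continuous process on $[\tau,T]$ with $Y'_\tau\sim\rho_\tau$, satisfying (O) if $N=1$. For every $\delta>0$ there are $R$, a time $\tau_1\in(\tau,T)$ and a drift $U(t,x,y)$ with the following properties.*

*(i) $U$ is smooth apart from a jump at $t=\tau_1$. It vanishes for $|x|\ge R$ and is independent of $y$ for $|y|\ge R$.*

*(ii) Every stationary chain on $[\tau,T]$ with i.i.d. initial values of law $\rho_\tau$, whose coefficients equal $(U,0)$ for $|x|\le R$, satisfies $d_{\rm BL}(\mathrm{Law}(X^k),\mathrm{Law}(Y'))\le\delta$.*

*Proof.* It suffices to obtain the error $C\delta$ with a universal $C$, for small $\delta$. Write $x_1$ for the first coordinate of $x$.

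*Step 1: cells.* Choose $A$ so that the first coordinate of $Y'$ stays below $A$ with probability at least $1-\delta$. Let $\alpha=\rho_\tau(x_1>A)\in(0,\delta]$. Choose disjoint closed cubes $Q_1,\dots,Q_m\subset\{x_1<A\}$, of diameter less than $\delta$ and total mass at least $1-\alpha-\delta\alpha$. Couple the conditional laws of $Y'$ given $Y'_\tau\in Q_i$, using (O) if $N=1$. Replace the first coordinate of each path by its minimum with $A$.

*Step 2: curves.* Let $\mathcal O$ be the open set of $m$-tuples of paths in $\{x_1<A\}$ such that the $i$-th path starts in the interior of $Q_i$ and no two paths coincide at any time. The random tuple from Step 1 lies almost surely in $\overline{\mathcal O}$. For $N=1$, small downward shifts make the order strict. For $N\ge2$, lower the first coordinates slightly, smooth the paths, and translate them by generic small vectors. This works because the difference of two smooth curves has a Lebesgue-null range.

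Smooth tuples that are constant near $\tau$ are dense in $\mathcal O$. We can thus approximate the law of the tuple within $\delta$ by finitely many smooth tuples $(\gamma^{i,u})_{i\le m}\in\mathcal O$ with weights $\lambda_u>0$, all constant on some interval $[\tau,\tau_1]$.

Translate each curve once more by its own generic small vector. Then all starting points are distinct, and
$$
(\gamma^{i,u}_t,\gamma^{j,u}_t)\ne(\gamma^{i',u'}_t,\gamma^{j',u'}_t)\quad\text{for all }t,\text{ whenever }u\ne u',\ i\ne j,\ i'\ne j'.\tag{4}
$$
Indeed, four different curves occur in (4), and a smooth curve in $\mathbb R^{2N}$ is a null set.

*Step 3: leaders.* Choose disjoint compact sets $M_u\subset\{x_1>A\}$ with $\rho_\tau(M_u)=(1-\delta)\alpha\lambda_u$. A node starting in $M_u$ is a leader with label $u$. A node starting in some $Q_i$ is a follower. A node is neither with probability at most $2\delta\alpha$. Hence the first non-follower upstream of node $0$ is a leader with probability at least $(1-\delta)/(1+\delta)$.

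Let $E$ be the event that node $0$ is a follower and that this first non-follower is a leader at distance at most $\ell$. For large $\ell$ we have $\mathbb P(E)\ge1-5\delta$. Given $E$, the cell $i$ of node $0$ and the label $u$ of that leader are independent, with probabilities proportional to $\rho_\tau(Q_i)$ and $\lambda_u$. The conditional law of $\gamma^{i,u}$ is therefore within $C\delta$ of $\mathrm{Law}(Y')$. It remains to keep node $0$ within $\delta$ of $\gamma^{i,u}$ on $E$.

*Step 4: broadcasting.* By a partition of unity, choose smooth maps $G_i:\mathbb R^N\to Q_i$, constant for large $|y|$, such that $G_i=\gamma^{i,u}_\tau$ near $M_u\cup\{\gamma^{j,u}_\tau:j\le m\}$ for every $u$. Take cutoffs $\zeta_i$ equal to one on $Q_i$, with disjoint compact supports in $\{x_1<A\}$. For $t<\tau_1$ and a large constant $\Lambda$, set
$$U=\Lambda\sum_i\zeta_i(x)\,(G_i(y)-x).$$
Leaders do not move, and followers stay in their cubes by convexity.

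On $E$, the first follower after the leader converges at rate $\Lambda$ to the starting point of its curve with label $u$. After a time $O(1/\Lambda)$ it stays in the neighborhood where the maps $G_i$ take their prescribed values. The next follower then converges in the same way, and so on. At time $\tau_1$, the errors of these at most $\ell$ followers tend to zero as $\Lambda\to\infty$, uniformly on $E$.

*Step 5: tracking.* With $t$ ranging over $[\tau_1,T]$, consider the compact sets
$$
K_{i,u}=\{(t,\gamma^{i,u}_t,y):y\in M_u\text{ or }y=\gamma^{j,u}_t\text{ for some }j\ne i\},\qquad K_*=\bigcup_{i,u}\{(t,\gamma^{i,u}_t,\gamma^{i,u}_t)\}.
$$
They are pairwise disjoint, by (4) and the definition of $\mathcal O$. Take cutoffs $\zeta_{i,u}$ and $\zeta_*$ equal to one near these sets, with disjoint compact supports in $\{x_1<A\}$. For $t\ge\tau_1$, set
$$
U=\Lambda\sum_{i,u}\zeta_{i,u}(t,x,y)(\gamma^{i,u}_t-x)+\Lambda\zeta_*(t,x,y)(y-x).
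$$
Leaders again do not move. Let $e^k$ be the deviation of the $k$-th follower after the leader from its assigned curve $\gamma$, and put $e^0=0$. As long as all deviations are below a radius independent of $\Lambda$, one of the equations
$$\dot e^k=-\Lambda e^k-\dot\gamma,\qquad\dot e^k=\Lambda(e^{k-1}-e^k)-\dot\gamma$$
holds. The second applies when the follower and its neighbor started in the same cell. In both cases,
$$\sup|e^k|\le|e^k_{\tau_1}|+\sup|e^{k-1}|+\Lambda^{-1}\sup|\dot\gamma| .$$
For large $\Lambda$, the deviations never reach that radius and stay below $\delta$. Finally, take $R$ large enough for (i), with $\mathbb B_R$ containing the cubes, the sets $M_u$ and the unit neighborhoods of the curves. On $E$, the nodes involved never leave $\mathbb B_R$, which proves (ii). ∎

**Proof that (a) implies (b).** Let $N=1$. Two solutions of a scalar Lipschitz SDE with the same neighbor and noise agree after they meet, so their initial order is preserved. Since $\xi$ is independent of $(\tilde X,B)$, every scalar DC-SDE is monotone.

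Suppose solutions $X^{(j)}$ converge in law to $Y$ and have its initial law. For $f$ as in Definition 2.2, write $\mathbb E[f(X^{(j)})\mid X^{(j)}_0]=g_j(X_0^{(j)})$, with $g_j$ nondecreasing and uniformly bounded. By Helly's theorem, a subsequence converges pointwise to a nondecreasing $g$. For bounded continuous $h$, passing to the limit gives $\mathbb E[f(Y)h(Y_0)]=\mathbb E[g(Y_0)h(Y_0)]$. Thus $Y$ is monotone. ∎

**Proof that (b) implies (a).** Fix $\epsilon\in(0,1)$. It suffices to obtain the error $C\epsilon$ with a universal $C$.

*Step 1: starting at a positive time.* We claim that, for all small $\tau$, there is a continuous process $Y'$ on $[\tau,T]$ with marginals $\rho_t$, satisfying (O) if $N=1$, such that
$$\mathbb P\Big(\sup_{\tau\le t\le T}|Y'_t-Y_t|>\epsilon\Big)<\epsilon.$$
For $N\ge2$, take $Y'=Y$.

For $N=1$, enlarge the space to carry a uniform variable $r$ with $Y_0=F_0^{-1}(r)$, conditionally independent of $Y$ given $Y_0$. Monotonicity and Strassen's theorem show that the laws of $(r,Y)$, conditioned on $r$ lying in successive disjoint intervals, have a coupling that is ordered in both components.

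Put $\eta=\epsilon/2$. The variable $Y_t+\eta r$ has no atoms. To see this, use the coupling for $m$ intervals of length $1/m$. The $m$ values of $Y_t+\eta r$ are strictly ordered, so every atom has mass at most $1/m$.

The distribution function $F^\eta_t(x)$ of $Y_t+\eta r$ is therefore jointly continuous. The process $r_t=F^\eta_t(Y_t+\eta r)$ is continuous, has uniform marginals, and starts at $r$. From $F_t(x-\eta)\le F^\eta_t(x)\le F_t(x)$ we get $r_t\in(0,1)$ and $|F_t^{-1}(r_t)-Y_t|\le\eta$ for $t>0$. Define
$$Y'_t=F_t^{-1}(r_{t-\tau}).$$
This process has marginals $\rho_t$, starts at $F_\tau^{-1}(r)$, and is nondecreasing in $(r,Y)$. Hence (O) holds. Almost surely $r$ is a continuity point of $F_0^{-1}$, and then $(t,z)\mapsto F_t^{-1}(z)$ is continuous at every point of the compact graph $\{(t,r_t):0\le t\le T\}$. Thus $\sup_{t\ge\tau}|Y'_t-F_t^{-1}(r_t)|\to0$ as $\tau\to0$, which proves the claim.

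Fix such a $\tau$, small enough that the oscillations of $Y$ and $Z$ on $[0,\tau]$ exceed $\epsilon$ with probability less than $\epsilon$. Choose $R_0$ with $\mathbb P(\sup|Y'|>R_0-1)<\epsilon$. Take $\delta\le\epsilon$ from Lemma B.3, and then $R$ and $U$ from Lemma B.4 with accuracy $\delta/2$.

*Step 2: a preliminary generator.* Take $D_t\supset\overline{\mathbb B}_{R+1}$ and $\Theta$ from Lemma B.2. Let $\chi\in C_c^\infty$ equal one near $\bigcup_t\overline D_t$. Choose $S_0(x,y)\in C_c^\infty$, vanishing for $x\in\operatorname{supp}\chi$, so large at some point that $(\sigma+S_0)(\sigma+S_0)^\top$ depends on $y$. Let $\beta(t)$ increase smoothly from $0$ to $1$ on $[\tau-\theta,\tau]$, where $\theta<\tau/2$. Set
$$S=(1-\beta\chi)\sigma+\beta S_0,$$
and let $b$ be the drift of Lemma B.1 for $S$ and $\beta\Theta$.

For $t\ge\tau$ and $x$ near $\overline D_t$, we have $S=0$ and $b=v+\Theta/\rho$. The Lipschitz and growth bounds do not depend on $\theta$. By stability, we can fix $\theta$ so that the law of the solution on $[0,\tau]$ is within $\epsilon$ of that of $Z$.

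Let $\zeta\in C_c^\infty(\mathbb B_{R+1})$ equal one on $\overline{\mathbb B}_R$. Replace the drift by
$$b+\mathbf 1_{\{t\ge\tau\}}\,\zeta(x)(U-b).$$
By Lemma B.1 the nodes are i.i.d. at time $\tau$, so Lemma B.4 applies. Now smooth the two jumps in time by convex interpolation over short intervals, keeping the drift equal to $b$ until slightly after $\tau$. By stability, the resulting solution $X^\circ$ has law within $\delta$ of $\mathrm{Law}(Y')$ on $[\tau,T]$.

*Step 3: its marginals.* Condition on the neighbor's path. By Lemma B.1, $X^\circ_\tau$ still has density $\rho_\tau$. Near the moving boundary $\partial D_t$, the equation is an ODE that preserves this boundary, so no path crosses it. Outside $D_t$ the coefficients are $(b,S)$, and the conditional density there is $\rho_t$.

Inside, the equation is an ODE whose flow is a diffeomorphism from $\overline D_\tau$ to $\overline D_t$. It agrees with the flow of $b$ on a neighborhood of the boundary that does not depend on the neighbor. The conditional density is therefore positive, and it equals $\rho_t$ near the boundary.

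The drift inside $D_t$ depends on the neighbor only while the neighbor is in $\overline{\mathbb B}_R$. A neighbor that ever visits this ball after time $\tau$ stays in $D_t$ and solves an ODE of the same form. By induction on $j$, simultaneously for all nodes, the $j$-th time derivatives of paths inside $D_t$ have deterministic bounds. The same then holds for all $(t,x)$-derivatives of the conditional flow, of its inverse, and of the conditional density on $D_t$.

Averaging over the neighbor shows that the density $p_t$ of $X^\circ_t$ is smooth and positive on $[\tau,T]\times\mathbb R^N$. It equals $\rho_t$ outside a compact set, and everywhere for $t$ near $\tau$. By Step 2, $d_{\rm BL}(p_t,\rho_t)\le\delta$.

*Step 4: correction.* Take $H_t$ from Lemma B.3 and extend it by the identity for $t\le\tau$. Put $X_t=H_t(X^\circ_t)$ and $\tilde X_t=H_t(\tilde X^\circ_t)$. Let $b^\circ$ denote the drift of $X^\circ$. By Itô's formula, the new pair solves (1) with
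$$
V_0=\partial_tH+\nabla H\,b^\circ+\tfrac12SS^\top:\nabla^2H,\qquad V_1=\nabla H\,S,
$$
evaluated at $(t,H_t^{-1}(x),H_t^{-1}(y))$. These coefficients are smooth. They equal $(\mu,\sigma)$ for large $|x|$ and do not depend on $y$ for large $|y|$, so they are Lipschitz. They are non-degenerate because $\nabla H$ is invertible.

All marginals of $X$ are exact. With probability at least $1-C\epsilon$, the path $X^\circ$ stays in $\overline{\mathbb B}_{R_0}$ on $[\tau,T]$, and then $\sup|X-X^\circ|\le3\epsilon$. Thus the laws of $X$ and $Y$ on $[\tau,T]$ are within $C\epsilon$. On $[0,\tau]$, the oscillation of each process, truncated at one, has mean at most $C\epsilon$. This proves (a). ∎

**Proof of Corollary 2.1.** Approximate the law by a finite mixture, with weights $\lambda_u$, of smooth curves $\gamma^u$ that share the starting point and are constant near $t=0$. Add $\eta B$, where $B$ is an independent $N$-dimensional Brownian motion and $\eta$ is small. The resulting marginals are Gaussian mixtures. They solve the Fokker–Planck equation with $\sigma=\eta I$ and
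$$
\mu(t,x)=\frac{\sum_u\lambda_u\,\dot\gamma^u_t\,e^{-|x-\gamma^u_t|^2/(2\eta^2t)}}{\sum_u\lambda_u\,e^{-|x-\gamma^u_t|^2/(2\eta^2t)}}.
$$
This drift vanishes near $t=0$ and is smooth and Lipschitz. By superposition, Assumption 2.1 holds, and Theorem 2.1 applies. ∎

### B.2 Proof of Theorem 2.2

Write $b=V_0$ and $a=V_1V_1^\top$. Constants $C$ depend only on $N,d,K,T$. We condition on the initial values.

By mollifying in $(x,y)$ and passing to the limit in (2), we may assume that all spatial derivatives of the coefficients of positive order are bounded. Assumption 2.2 then holds with $2K$ in place of $K$. We work with smooth functions that grow at most linearly, together with all their derivatives. The transition operators preserve this class, which justifies the differentiations and the uses of Itô's formula below.

Consider $m\ge2$ nodes $\mathbf x=(x_1,\dots,x_m)\in(\mathbb R^N)^m$ with input $x_0=w_t$. Let $P_{s,t}$ be the transition operators, with generator
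$$
L_t=\sum_{k=1}^m\Big[b(t,x_k,x_{k-1})\cdot\nabla_{x_k}+\tfrac12a(t,x_k,x_{k-1}):\nabla^2_{x_k}\Big].
$$
Let $(y^1,y^2)$ be any solution on $[0,T]$ of $\dot y^1=b(t,y^1,w)$, $\dot y^2=b(t,y^2,y^1)$. Define the weight
$$\omega_t(\mathbf x)^2=1+|x_1-y^1_t|^2+|x_2-y^2_t|^2.$$
Since $b$ is Lipschitz and $a$ is bounded, $(\partial_t+L_t)\omega_t^2\le C\omega_t^2$. Therefore
$$P_{s,t}\,\omega_t^2\le e^{C(t-s)}\omega_s^2.\tag{5}$$
For a function considered at time $t$, put
$$\|f\|_j=\sum_{l=0}^j\sup_{\mathbf x}\frac{|\nabla^lf(\mathbf x)|}{\omega_t(\mathbf x)},$$
where $|\cdot|$ is the Hilbert–Schmidt norm. Thus $P_{s,t}f$ is measured with $\omega_s$, and $f$ with $\omega_t$. The symbols $\partial,\partial'$ denote derivatives in single scalar coordinates. All estimates are uniform in $m$, $w$ and $(y^1,y^2)$.

Call an operator *local* if it is a sum of at most $C$ terms $c\,\partial$ or $c\,\partial\partial'$ with $|c|+|\nabla c|\le C$. Let $\partial L$ and $\partial\partial'L$ be the operators obtained by differentiating the coefficients of $L$. They are local, because each coordinate enters the coefficients of at most two nodes. For local $\mathcal A$, the product rule gives
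$$
\|\mathcal Az\|_j\le C\|z\|_{j+2}\quad(j=0,1),\qquad \mathcal Az=g_0+\sum_{1\le\nu\le C}\partial_\nu g_\nu,\tag{6}
$$
where $\|g_\nu\|_0\le C\|z\|_1$ for $\nu\ge0$ and $\|g_\nu\|_1\le C\|z\|_2$ for $\nu\ge1$. Differentiating the backward equation gives
$$
\partial P_{s,t}f=P_{s,t}\partial f+\int_s^tP_{s,r}(\partial L_r)P_{r,t}f\,dr.\tag{7}
$$

**Lemma B.5 (Dimension-free smoothing).** *For $0\le i\le j\le3$ and $h=t-s>0$,*
$$
\|P_{s,t}f\|_j\le Ch^{-(j-i)/2}\|f\|_i,\qquad\|P_{s,t}\partial f\|_j\le Ch^{-(j+1)/2}\|f\|_0 .
$$

*Proof.* Let $u=P_{s,t}f$ and $\Gamma_l=|\nabla^lu|^2$. For $l\le3$, each entry of $[\nabla^l,L]u$ is a sum of at most $C$ derivatives of $u$, of orders $1$ to $l+1$, with bounded coefficients.

Conversely, each derivative of $u$ occurs in at most $C$ entries. Indeed, a term coming from node $k$ differentiates $u$ in $x_k$, and every derivative falling on its coefficient belongs to node $k$ or $k-1$. It follows that $|[\nabla^l,L]u|^2\le C\sum_{p=1}^{l+1}\Gamma_p$. Ellipticity and Young's inequality now give
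$$
(\partial_s+L_s)\Gamma_l\ge C^{-1}\Gamma_{l+1}-C\sum_{p=1}^l\Gamma_p .
$$
Set $Q=\sum_{l=0}^3\kappa^l(t-s)^{(l-i)_+}\Gamma_l$ with $\kappa\in(0,1)$. In the resulting lower bound for $(\partial_s+L_s)Q$, the coefficient of $\Gamma_p$, for $1\le p\le4$, is at least
$$\kappa^{p-1}(t-s)^{(p-1-i)_+}(C^{-1}-C\kappa).$$
This is nonnegative for small $\kappa$. Itô's formula yields $Q(s)\le P_{s,t}\sum_{l\le i}|\nabla^lf|^2$, and (5) gives the first estimate.

For the second, fix $s$ and $\eta\in(0,1)$. Let $\psi(t)$ be the least constant such that
$$\|P_{s,t}\partial f\|_0\le\psi(t)\big(\|f\|_0+\eta\|f\|_1\big)$$
for all $f$ and all coordinates. By (5), $\psi\le C/\eta$. Apply (6) to $(\partial L_r)P_{r,t}f$. The first estimate bounds $\|g_0\|_0$, and each $\|g_\nu\|_0+\eta\|g_\nu\|_1$ with $\nu\ge1$, by $C(t-r)^{-1/2}(\|f\|_0+\eta\|f\|_1)$. Solving (7) for $P_{s,t}\partial f$ gives
$$
\psi(t)\le C(t-s)^{-1/2}+C\int_s^t(t-r)^{-1/2}\psi(r)\,dr .
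$$
Let $M=\sup_te^{-\lambda(t-s)}(t-s)^{1/2}\psi(t)$, which is finite. Splitting the integral at its midpoint shows that $M\le C+C\lambda^{-1/2}M$. Taking $\lambda$ large gives $\psi(t)\le C(t-s)^{-1/2}$, uniformly in $\eta$. Letting $\eta\to0$ proves the case $j=0$. For $j\ge1$, factor $P_{s,t}$ at the midpoint and use the first estimate. ∎

The next lemma has no singularity as $t-s\to0$. This is what improves the rate.

**Lemma B.6 (Commutators).** *For all $s<t$,*
$$
\|\partial P_{s,t}f-P_{s,t}\partial f\|_0\le C\|f\|_0,
$$
$$
\|\partial\partial'P_{s,t}f-P_{s,t}\partial\partial'f\|_0\le C\big(\|f\|_0+\|\partial f\|_0+\|\partial'f\|_0\big).
$$

*Proof.* Fix $t$. For a function $z(r,\mathbf x)$ and local operators $\mathcal A_r$, define
$$
[z]_l=\max_{j\le l}\,\sup_{r<t}\,(t-r)^{j/2}\|z(r)\|_j,\qquad \mathcal I_{\mathcal A}z(s)=\int_s^tP_{s,r}\mathcal A_rz(r)\,dr.
$$
We claim that
$$[\mathcal I_{\mathcal A}z]_0\le C[z]_2,\qquad[\mathcal I_{\mathcal A}z]_2\le C[z]_3.\tag{8}$$
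Let $h=t-s$. By (6) and Lemma B.5, the $\|\cdot\|_j$ norm of the integrand has the following bounds.

- On the first half of $[s,t]$, for $j=0$, it is at most $Ch^{-1}[z]_2$.
- On the first half, for $j=1,2$, it is at most $C(r-s)^{-1/2}\|\mathcal A_rz(r)\|_{j-1}\le C(r-s)^{-1/2}h^{-(j+1)/2}[z]_3$.
- On the second half, for $j\le2$, the divergence form in (6) bounds it by $Ch^{-(j+1)/2}(t-r)^{-1/2}[z]_1$.

Integrating in $r$ proves (8).

Let $u(r)=P_{r,t}f$. Lemma B.5 gives $[u]_3\le C\|f\|_0$. Equations (7) and (8) give the first assertion, and also $[\partial u]_2\le C(\|f\|_0+\|\partial f\|_0)$. Differentiating the backward equation twice gives
$$
\partial\partial'u(s)-P_{s,t}\partial\partial'f=\big(\mathcal I_{\partial L}\,\partial'u+\mathcal I_{\partial'L}\,\partial u+\mathcal I_{\partial\partial'L}\,u\big)(s).
$$
The first bound in (8) completes the proof. ∎

**Proof of Theorem 2.2.** We treat both parts together. For (b), it suffices to test against $\varphi\in C_c^\infty((\mathbb R^N)^J)$ with $|\varphi|\le1$. For (a), take $J=1$ and a smooth $1$-Lipschitz $\varphi$ whose derivatives of positive order are bounded.

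*Step 1: recording observations.* At time $s$, let the parameter $z$ list the values of the last node at the grid times $t_j\le s$. Let $\mathcal P_{s,r}$ be the transition operator of the pair $(\mathbf x,z)$, and put
$$\nu(s,r)=1+\#\{j:s<t_j\le r\}.$$
The operator $\mathcal P_{s,r}$ is composed of at most $\nu(s,r)$ operators $P$, acting with $z$ fixed, and of substitutions $z_j=x_m$. Define
$$A_l(g)=\max_{|\alpha|=l}\,\sup_z\|\partial^\alpha_{x_1}g\|_0,\qquad A=A_0+A_1+A_2.$$
Since $m\ge2$, a substitution commutes with $\partial_{x_1}$ and does not increase any $A_l$. By (5) and Lemma B.6, an operator $P$ of duration $h$ multiplies the vector $(A_0,A_1,A_2)$ by at most $e^{Ch}(I+\mathsf N)$, where $\mathsf N$ is a fixed nonnegative strictly lower triangular matrix. As $\mathsf N^3=0$,
$$A(\mathcal P_{s,r}g)\le C\,\nu(s,r)^2A(g).\tag{9}$$

*Step 2: two nodes.* Let $u^w_m(s,\mathbf x;z)$ be the conditional expectation of $\varphi$, evaluated on the grid values of the last node, in the $m$-node chain with input $w$. Put
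$$
e_m(s)=\sup_{w,\mathbf x,z}\big(|\nabla_{x_1}u^w_m|+|\nabla^2_{x_1}u^w_m|\big)(s,\mathbf x;z).
$$
To estimate these derivatives at a point $(s,\bar{\mathbf x})$, we always choose $(y^1,y^2)$ to pass through $(\bar x_1,\bar x_2)$ at time $s$. Then $\omega_s(\bar{\mathbf x})=1$.

In case (b), $u_2^w(s)=\mathcal P_{s,T}\varphi$, and (9) gives
$$e_2(s)\le C\nu(s,T)^2.\tag{10}$$
In case (a), $e_2(s)=0$ for $s\ge t_1$. For $s<t_1$, apply Lemma B.6 to $f=\varphi(x_2)-\varphi(y^2_{t_1})$. This function does not depend on $x_1$ and has $\|f\|_0\le1$, so (10) holds again.

*Step 3: adding a node.* Consider $m+1$ nodes with input $w$, where $m\ge2$. Fix $(s,\bar{\mathbf x})$ and choose $(y^1,y^2)$ as above. Let
$$\bar u(r,\mathbf x;z)=u^{y^1}_m(r,x_2,\dots,x_{m+1};z)$$
be the value function when the first node is replaced by the deterministic path $y^1$.

Apply Itô's formula to $\bar u$ along the $(m+1)$-node chain. The resulting process has no jumps at grid times, and its terminal value is $\varphi$ evaluated on the observations. Hence
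$$
u^w_{m+1}(s)=\bar u(s)+\int_s^T\mathcal P_{s,r}\,g_r\,dr,\tag{11}
$$
where
$$
g_r=\big[b(r,x_2,x_1)-b(r,x_2,y^1_r)\big]\cdot\nabla_{x_2}\bar u+\tfrac12\big[a(r,x_2,x_1)-a(r,x_2,y^1_r)\big]:\nabla^2_{x_2}\bar u .
$$
The brackets are bounded by $C\omega_r$, and their first two derivatives in $x_1$ are bounded by $C$. Since $\bar u$ does not depend on $x_1$, we obtain $A(g_r)\le Ce_m(r)$.

Differentiate (11) once and twice in $x_1$, with $y^1$ held fixed, and evaluate at $\bar{\mathbf x}$. The term $\bar u(s)$ disappears, and (9) gives
$$
e_{m+1}(s)\le C\int_s^T\nu(s,r)^2\,e_m(r)\,dr.\tag{12}
$$

*Step 4: iteration.* Write $r_0=s$ and $r_{n-1}=T$. From (10) and (12),
$$
e_n(s)\le C^{n-1}\int_{s<r_1<\dots<r_{n-2}<T}\ \prod_{i=1}^{n-1}\nu(r_{i-1},r_i)^2\,dr_1\cdots dr_{n-2}.
$$
The $n-1$ numbers $\nu(r_{i-1},r_i)$ sum to at most $n-1+J$. By the arithmetic–geometric mean inequality, the product is at most
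$$\Big(1+\frac J{n-1}\Big)^{2(n-1)}\le\Big(1+\frac Jn\Big)^{2n}.$$
The simplex has volume at most $T^{n-2}/(n-2)!$, and $n(n-1)\le2^n$. After enlarging $C$,
$$e_n(s)\le\frac{C^n}{n!}\Big(1+\frac Jn\Big)^{2n}.$$

Finally, apply Itô's formula to $u^{w'}_n$ along the chain with input $w$. The two generators differ only in the first node, so
$$
|u_n^w(0,\mathbf x)-u^{w'}_n(0,\mathbf x)|\le C\int_0^T|w_r-w'_r|\,e_n(r)\,dr .
$$
This proves (b). It also proves (a), since $(1+1/n)^{2n}\le e^2$. ∎

### B.3 Proof of Proposition 2.1

**(a)** Take $V_0=\tanh y$ and $V_1=1$, with initial values $\pm(T+2)$ equally likely. Let $p=\mathbb P(\sup_{t\le T}|B_t|\le1)>0$. The data path stays at or above $1$ with probability at least $p/2$. It stays at or below $-1$ with probability at least $p/2$.

Let $w\ge1$ and $w'\le-1$, and drive both chains by the same noise and initial values. The differences $\Delta^k=X^{k,w}-X^{k,w'}$ are nonnegative, and $\Delta^1_t\ge2t\tanh1$. With probability $p^n$, all $n$ Brownian motions stay in $[-1,1]$. On that event all generated paths are bounded by $2T+3$. With $c_0=\tanh'(2T+3)$, it follows that $\Delta^k_t\ge c_0\int_0^t\Delta^{k-1}_sds$ for $k\ge2$. Therefore
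$$
\mathbb E\tanh X^{n,w}_T-\mathbb E\tanh X^{n,w'}_T\ge\frac{(pc_0T)^n}{n!}.
$$
The variance of $\mathbb E[\tanh X^n_T\mid X^0]$ is half the mean squared difference of two independent copies. It is thus at least $(p/2)^2(pc_0T)^{2n}/(n!)^2$.

**(b)** Let $\lambda=\sqrt n$ and $\eta=1/(2\lambda)$. Take
$$V_1=(1-\eta\cos\lambda x\,\cos\lambda y)^{1/2},\qquad\xi^k=0.$$
This coefficient has the stated bounds. The constant inputs $0$ and $\pi/(2\lambda)$ give the values $\theta=1$ and $\theta=0$ for $\theta=\cos\lambda w$.

For $\ell\in\mathbb Z^n$, let $c^\theta_\ell(t)=\mathbb E\exp(i\lambda\sum_k\ell_kX^k_t)$, and let $\mathbf e_k$ be the unit vectors. Then $c^\theta_\ell(0)=1$, and Itô's formula gives
$$
\dot c^\theta_\ell=-\frac{\lambda^2|\ell|^2}2c^\theta_\ell+\frac{\eta\lambda^2}8\sum_{k\ge2}\ell_k^2\sum_{\pm,\pm}c^\theta_{\ell\pm\mathbf e_k\pm\mathbf e_{k-1}}+\frac{\theta\eta\lambda^2}4\,\ell_1^2\sum_\pm c^\theta_{\ell\pm\mathbf e_1}.
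$$
After variation of constants, this is a fixed-point equation for a map with nonnegative coefficients. The map is a contraction of ratio at most $\eta$ in the supremum norm over $(\ell,t)$. Picard iteration shows that $c^1_\ell\ge c^0_\ell\ge0$.

Put $\Delta_k=c^1_{\mathbf e_k}-c^0_{\mathbf e_k}$ for $k\ge1$, and $\Delta_0=1$. Using $c_0^\theta=1$ and dropping nonnegative terms, we obtain
$$
\dot\Delta_k\ge-\frac{\lambda^2}2\Delta_k+\frac{\eta\lambda^2}8\Delta_{k-1},\qquad1\le k\le n.
$$
By induction on $k$, and since $n^n\ge n!$,
$$
\Delta_n(T)\ge e^{-nT/2}\,\frac{(\sqrt n\,T/16)^n}{n!}\ge\frac{(Te^{-T/2}/16)^n}{\sqrt{n!}}.
$$
The $1$-Lipschitz function $\varphi(x)=\lambda^{-1}\cos\lambda x$ gives the claim.

**(c)** Almost surely, $\frac d{dt}\langle X^{k,w}\rangle_t=(2+\tanh X^{k-1,w}_t)^2$ for all $t$ and $k$. Quadratic variation is computed from the path along dyadic partitions, so $X^{k-1,w}$ is a measurable function of $X^{k,w}$ that does not depend on $w$. Applying this function $n$ times recovers $w$ from $X^{n,w}$. Distinct inputs therefore give mutually singular laws. ∎
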